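# Gaussian approximation of bounded monotone response models without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a monotone response model, the response follows a one-parameter exponential family whose natural parameter is a monotone function of a real covariate. We assume that this function takes values in a fixed compact interval inside the parameter space, and compare the model with Gaussian monotone regression in Le Cam's distance. With no further assumption on the function or the design, the two experiments agree to accuracy ε outside a set of observations whose size is bounded independently of the sample size. For a non-Gaussian family and an equispaced or uniform random design, the model with a given concave modulus of continuity is asymptotically equivalent to the corresponding white noise model if and only if the modulus vanishes at zero. In that setting, the distance over monotone Hölder functions of any exponent $0<\alpha\le1$ has exact order $n^{-\alpha/(4\alpha+2)}$. The upper bounds extend to monotone densities bounded away from zero and infinity. Over equicontinuous unimodal functions, the distance can tend to one.

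*Key words:* monotone response models, asymptotic equivalence, Le Cam distance, white noise, quantile coupling

## 1 Introduction

Monotone relations between a covariate and a response occur in dose–response studies, epidemiology and survival analysis. The response may be continuous, binary or a count. Often the direction of the relation is known while its smoothness is not.

Early work showed that different monotone models share their limit theory. Prakasa Rao (1969) and Brunk (1970) found the same cube-root limit for densities and for regression, and Groeneboom (1989) described it through Brownian motion. Wellner (2003) studied monotone functions directly in white noise. Banerjee (2007) and Durot (2007) treated likelihood ratio statistics and $L_p$ errors in many models at once. These results concern particular procedures. We ask whether the models themselves are interchangeable.

Given $Z=z$, let the response $X$ have law $P_{\psi(z)}$, where
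$$P_\theta(dx)=\exp\{\theta x-B(\theta)\}\,\nu(dx),\qquad \theta\in\Theta,$$
is a nondegenerate exponential family on an open interval $\Theta$. A general one-parameter exponential family reduces to this form by sufficiency. Throughout, the dependence function $\psi$ is nondecreasing with values in a fixed interval $\Theta_0=[a,b]\subset\Theta$, $a<b$. The Gaussian counterpart of $X$ is
$$Y\mid Z=z\ \sim\ N\big(g(\psi(z)),1\big),\qquad g(\theta)=\int_a^\theta\sqrt{B''(u)}\,du .$$
In the following examples we omit additive constants in $g$.

(a) **Binary choice and current status models.** If $P(X=1\mid Z=z)=G(z)$, with $G$ bounded away from 0 and 1, the Gaussian mean is $2\arcsin\sqrt{G(z)}$.

(b) **Poisson regression.** If $E(X\mid Z=z)=e^{\psi(z)}$, the Gaussian mean is $2e^{\psi(z)/2}$.

Pal and Banerjee (2008) gave one smoothing method and one construction of confidence intervals for this whole class. Their method uses the responses in the order of the covariates, and their theory assumes two derivatives. Their unified treatment suggests a stronger possibility: one randomization of the ordered responses might produce Gaussian data, so that every Gaussian procedure and lower bound carries over.

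Le Cam's theory makes this precise. For experiments $\mathcal E=(\mathbb P_\theta)$ and $\mathcal G=(\mathbb Q_\theta)$, put
$$d(\mathcal E,\mathcal G)=\inf_K\sup_\theta\|K\mathbb P_\theta-\mathbb Q_\theta\|,\qquad 
\Delta(\mathcal E,\mathcal G)=\max\{d(\mathcal E,\mathcal G),d(\mathcal G,\mathcal E)\}.$$
Here $K$ ranges over Markov kernels and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For losses in $[0,1]$, every risk function available in $\mathcal G$ can be matched in $\mathcal E$ up to $d(\mathcal E,\mathcal G)$. Asymptotic equivalence means $\Delta\to0$.

Brown and Low (1996), Nussbaum (1996) and Grama and Nussbaum (1998) proved equivalence with white noise for Gaussian regression, densities and exponential family regression, respectively. They require Hölder smoothness $\alpha>1/2$, which is necessary for Hölder balls (Brown and Zhang, 1998). For densities and Poisson processes, Brown et al. (2004) gave Besov conditions that cover monotone Hölder classes with $\alpha>1/3$. For the same two models, Ray and Schmidt-Hieber (2018) found $\Delta^2\asymp n^{(1-2\alpha)/(2\alpha+1)}$ over Hölder balls bounded away from zero, when $1/2<\alpha\le1$.

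We show that monotonicity can replace smoothness.

- Over all monotone functions into $\Theta_0$ and all designs, the model differs from its Gaussian counterpart, to any fixed accuracy, in only boundedly many observations (Theorem 1). Hence a decision problem with bounded loss can be solved with vanishing risk in one model exactly when it can in the other (Corollary 1).
- Over every equicontinuous monotone class, the equispaced and uniform random design models are asymptotically equivalent to white noise (Theorem 2).
- For these designs and non-Gaussian families, a lower bound gives the exact order $\Delta^2\asymp n^{-\alpha/(2\alpha+1)}$ over monotone Hölder classes, for all $0<\alpha\le1$. It also shows that equivalence fails if jumps are allowed (Theorem 3 and Corollary 3).

Section 2 constructs the randomization. Section 3 gives its large sample properties, and Section 4 gives the lower bounds. The technical proofs are in the appendix.

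## 2 The Gaussian Transformation

### 2.1 Construction and properties

Constants $c,C>0$ depend on the family and on $\Theta_0$. Further dependence is stated or shown by a subscript. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\|P-Q\|\le H(P,Q)$, that kernels do not increase $H$, and that $H^2$ is subadditive over products. We often name an experiment by its observations.

After sorting the covariates, the parameter is a vector in
$$\mathcal M_n=\{\theta: a\le\theta_1\le\dots\le\theta_n\le b\}.$$
Put $V=\theta_n-\theta_1$ and $w(\ell)=\max\{\theta_{i'}-\theta_i:0\le i'-i\le\ell\}$. The range of a vector over an index set $I$ is denoted by $\operatorname{osc}_I$.

To cover random designs later, we let site $i$ hold $N_i$ independent responses with law $P_{\theta_i}$ and sum $S_i$. There are two cases:

- $N_i\equiv1$ and $\lambda=1$;
- the $N_i$ are independent Poisson variables with known mean $\lambda\in[1/2,2]$.

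We compare the two sequences of independent observations
$$X_i=(N_i,S_i),\qquad Y_i\sim N\big(\sqrt\lambda\,g(\theta_i),1\big),\qquad 1\le i\le n. \tag{1}$$

The first proposition converts a block on which $\theta$ is near a known value.

**Proposition 1.** *Let $I$ consist of at most $m$ consecutive even indices, or at most $m$ consecutive odd indices, where $m\ge1$. Let $\vartheta\in\Theta_0$. There are kernels from $X_I$ to $Y_I$ and back, depending on $\vartheta$ but not on $\theta$, with the following property. For all $s>0$ and $\theta\in\mathcal M_n$, their squared Hellinger errors are at most $C_s e^{sm\eta^2}\gamma_m$, where*
$$\eta=\max_{i\in I}|\theta_i-\vartheta|,\qquad 
\gamma_m=\frac1m+\frac1{\sqrt m}\sum_{\substack{\ell=1,2,4,\dots\\ \ell\le m}}\min\{m^{-1/2},w(\ell)\}.$$

The proof is in Section A.2.

The blocks will be chosen from the *halving tree* of $\{1,\dots,n\}$. In this tree, each interval with at least two elements is divided into two intervals whose sizes differ by at most one. A node at depth $j$ has $\lfloor m\rfloor$ or $\lceil m\rceil$ elements, where $m=n2^{-j}$ is its *nominal size*. If $m\ge4$, the node contains between $m/4$ and $m$ indices of each parity. The first and last nodes at each depth are *end nodes*. Every other node $I$ has neighbours $I^-$ and $I^+$ at the same depth.

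**An algorithm for the transformation.** Fix $0<\delta\le1/2$ with $n\ge\delta^{-2}$. Call *terminal* the depth at which $\delta^{-2}\le m<2\delta^{-2}$. Let $\beta$ be a large constant, chosen in Section A.3.

**Step 1.** Use the odd-indexed observations as a pilot sample, with $T_i=S_i/\lambda$ and $\mu=B'$. Let $\bar T_I$ be the average of $T_i$ over the pilot indices in $I$.

**Step 2.** Visit the root. A visited node above the terminal depth is split if it is an end node or if
$$\sqrt m\,(\bar T_{I^+}-\bar T_{I^-})>\beta .$$
Visit the children of each split node. The visited nodes that are not split are the *leaves*.

**Step 3.** For each leaf $I$, let $\vartheta_I$ minimize $|\mu(\vartheta)-\bar T_I|$ over a finite grid of mesh at most $1/n$ in $\Theta_0$. Convert the even-indexed observations in $I$ by Proposition 1, with reference value $\vartheta_I$. Do this independently on the different leaves.

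**Step 4.** Repeat Steps 1–3 with the new even-indexed observations as pilot, taking $T_i=Y_i/\sqrt\lambda$ and $\mu=g$, and convert the odd-indexed observations.

Each of the two passes leaves its pilot unchanged. The reverse transformation therefore makes the same passes in the opposite order, using the reverse kernels.

### 2.2 Discussion of the procedure

Coupling likelihood ratios on blocks and alternating between two halves of the sample are ideas of Nussbaum (1996) and Grama and Nussbaum (1998). Their blocks are fixed by the assumed smoothness. Ours are selected from the data. This is possible because the means over $I^-$ and $I^+$ bound a monotone function on $I$, a fact that also underlies shape-restricted confidence bands (Dümbgen, 2003).

The following rough count explains the result. A block of size $m$ on which $\theta$ varies by $m^{-1/2}$ costs about $1/m$ in squared Hellinger distance. A bounded monotone sequence forces only $O(\sqrt m)$ blocks of that size. The total cost at size $m$ is thus about $m^{-1/2}$, which is summable over dyadic sizes whatever the value of $n$.

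## 3 Large Sample Properties

The central estimate is the following. Its proof is in Section A.3.

**Proposition 2.** *Let $0<\delta\le1/2$ and $n\ge\delta^{-2}$. For every $\theta\in\mathcal M_n$ with $w(\delta^{-2})\le\kappa\delta$, the transformation and its reverse have squared Hellinger error at most*
$$C_\kappa\,(V+\delta)\,\delta\,\Lambda,\qquad 
\Lambda=1+\sum_{\substack{\ell=1,2,4,\dots\\ \ell\le\delta^{-2}}}\sqrt{w(\ell)/\delta}\ \le\ C_\kappa\log(1/\delta).$$

In the next theorem and its corollary, $N_i\equiv1$ and the parameter set is all of $\mathcal M_n$.

**Theorem 1.** *For every $0<\varepsilon<1$ and every $n$, there is a random set $\mathcal A\subset\{1,\dots,n\}$ with*
$$|\mathcal A|\le C\varepsilon^{-19},$$
*whose law depends on $\theta$ and which is independent of the observations under each $\theta$, such that the following hold.*

*(i) Revealing $\mathcal A$ adds almost no information: $\Delta\big(X,(\mathcal A,X)\big)\le\varepsilon$ and $\Delta\big(Y,(\mathcal A,Y)\big)\le\varepsilon$.*

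*(ii) Given $\mathcal A=A$, kernels that depend on $A$ but not on $\theta$ carry $X_{A^c}$ to $Y_{A^c}$, and $Y_{A^c}$ to $X_{A^c}$, with total variation error at most $\varepsilon$.*

*In particular, $\Delta\big(X,(\mathcal A,X_{\mathcal A},Y_{\mathcal A^c})\big)\le2\varepsilon$.*

**Corollary 1.** *Consider any sequence of decision problems with parameter sets contained in $\mathcal M_n$ and losses in $[0,1]$. The minimax risk over randomized rules based on $X$ tends to zero if and only if that based on $Y$ does.*

**Proof of Theorem 1.** Fix $0<\delta\le1/2$ and put $L=\delta^{-8}$. If $n<2L$, take $\mathcal A=\{1,\dots,n\}$. Otherwise, cut the halving tree at the depth where $L\le m<2L$. For a node $I$ that is not an end node, let $\Gamma_I=\bar\theta_{I^+}-\bar\theta_{I^-}$, where bars denote averages.

Draw $\tau$ uniformly from $[\delta,2\delta]$, independently of the data. Start at the root, mark a visited node if it is an end node or if $\Gamma_I>\tau$, and visit the children of marked nodes. Let $\mathcal A$ be the union of the marked nodes at the last depth.

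At each depth, $\sum_I\Gamma_I\le2(b-a)$. So at most $C/\delta$ nodes at that depth are end nodes or have $\Gamma_I>\delta$. Call their children *candidates*; these do not depend on $\tau$. It follows also that $|\mathcal A|\le C\delta^{-9}$.

*Part (ii).* The complement of $\mathcal A$ is a union of visited, unmarked nodes $I$. Each has at least $\lfloor L\rfloor$ elements, and monotonicity gives
$$\theta_{\max I+1}-\theta_{\min I-1}\le\Gamma_I\le2\delta .$$
Hence $w(\delta^{-2})\le4\delta$ within each maximal interval of $\mathcal A^c$. There are at most $C/\delta$ such intervals, and the ranges of $\theta$ over them sum to at most $b-a$. Apply Proposition 2 on each interval and add the squared Hellinger errors. The sum is at most $C\delta\log(1/\delta)$.

*Part (i).* Divide a node of nominal size $m$ into about $m^{1/3}$ consecutive bins of nearly equal size. On each bin, estimate $\theta$ by truncating the mean response to $B'(\Theta_0)$ and applying $(B')^{-1}$. The expected absolute error at any index is at most $C(m^{-1/3}+\operatorname{osc}_{\rm bin}\theta)$. The oscillations sum to at most $b-a$, so averaging gives estimators with
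$$E|\hat\Gamma_I-\Gamma_I|\le Cm^{-1/3}.$$

Run the marking rule with $\hat\Gamma_I$ and the same $\tau$, obtaining $\hat{\mathcal A}$. If $\hat{\mathcal A}\ne\mathcal A$, then at a first disagreement $\tau$ lies between $\Gamma_I$ and $\hat\Gamma_I$ for a candidate $I$. Summing over nominal sizes,
$$P(\hat{\mathcal A}\ne\mathcal A)\le\sum_{m\ge L}\frac C\delta\cdot\frac{m^{-1/3}}\delta\le C\delta^{2/3}.$$
Thus $X\mapsto(\hat{\mathcal A},X)$ simulates $(\mathcal A,X)$ with this error. In the other direction we discard $\mathcal A$. The argument for $Y$ is the same, with $g$ in place of $B'$.

Taking $\delta=c\varepsilon^{19/9}$ completes the proof. □

**Proof of Corollary 1.** Suppose rules based on $X$ have maximal risk at most $r_n\to0$. Fix $\varepsilon$, and let $k$ be the bound on $|\mathcal A|$. Given $(\mathcal A,X_{\mathcal A^c})$, fill the missing sites with independent $P_a$ variables and apply the rule.

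The completed data, together with $\mathcal A$, have Kullback–Leibler divergence at most $Ck$ from $(\mathcal A,X)$. The divergence of Bernoulli$(p')$ from Bernoulli$(p)$ is at least $p'\log(1/p)-\log2$. By data processing, the new rule has risk at most
$$(Ck+\log2)/\log(1/r_n)\to0 .$$
Parts (ii) and (i) of Theorem 1 now give a rule based on $Y$ with risk at most $2\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, one implication follows. Exchanging $X$ and $Y$ gives the other. □

**Remark 1.** The kernels use the covariates only to order the responses. By conditioning, Theorem 1 applies to every design, fixed or random, with known or unknown distribution. The use of a random threshold to make a data-driven choice reproducible appears in Impagliazzo et al. (2022).

**Remark 2.** Corollary 1 transfers sharp constants. For example, consider the infimum of all $\rho$ for which some estimators satisfy
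$$\sup_{\theta\in\mathcal M_n}P\Big(\sum_i\{g(\hat\theta_i)-g(\theta_i)\}^2>\rho\, n^{1/3}\Big)\to0 .$$
This number depends on the exponential family and on $\Theta_0$ only through $g(b)-g(a)$.

### 3.1 Equivalence with white noise

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is not identically zero. We allow $\omega(0)>0$. Let $\mathcal M(\omega)$ be the class of nondecreasing $\psi:[0,1]\to\Theta_0$ with
$$\psi(t')-\psi(t)\le\omega(t'-t),\qquad t<t'.$$
Every equicontinuous class of nondecreasing functions into $\Theta_0$ lies in some $\mathcal M(\omega)$ with $\omega(0)=0$. In this subsection and in Section 4, constants may also depend on $\omega$.

Define $\delta_n$ as the unique positive solution of
$$\omega\big(1/(n\delta^2)\big)=\delta .$$
Then $\delta_n\downarrow\omega(0)$. Also $\delta_n\ge cn^{-1/3}$, because $\omega(t)\ge\omega(1)\min(t,1)$.

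We consider three experiments.

- $\mathcal F_n$ has one response at each design point $i/n$.
- $\mathcal R_n$ has $n$ independent pairs $(Z_i,X_i)$, with $Z_i$ uniform on $[0,1]$.
- $\mathcal W_n$ is the white noise model $d\mathbb Y(t)=n\,g(\psi(t))\,dt+\sqrt n\,dW(t)$ on $[0,1]$. Here $n$ need not be an integer.

**Theorem 2.** *Suppose $\omega(0)=0$. Over $\mathcal M(\omega)$, for all large $n$,*
$$\Delta(\mathcal F_n,\mathcal W_n)+\Delta(\mathcal R_n,\mathcal W_n)\le C\sqrt{\delta_n\log(1/\delta_n)}\ \to\ 0 .$$
*If $\omega(t)/t^\alpha$ is nondecreasing on $(0,1]$ for some $\alpha>0$, the bound improves to $C\sqrt{\delta_n}$.*

**Corollary 2.** *Suppose $\omega(0)=0$ and $n$ is large.*

*(a) The bounds of Theorem 2 hold between a sample of size $n$ from a density $f$ with $\log f\in\mathcal M(\omega)$ and the white noise model with $2\sqrt f$ in place of $g\circ\psi$.*

*(b) Let the covariates be i.i.d. with an unknown continuous distribution function $F$, and let $\psi=\phi\circ F$ with $\phi\in\mathcal M(\omega)$. The experiments $(Z_i,X_i)_{i\le n}$ and $(Z_i,Y_i)_{i\le n}$, with parameter $(\phi,F)$, are at distance at most $C\sqrt{\delta_n\log(1/\delta_n)}$.*

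**Proof of Theorem 2.** Write $\delta=\delta_n$ and $\theta_i=\psi(i/n)$. Then $w(\ell)\le\omega(\ell/n)$, so Proposition 2 applies with $\kappa=1$. Under the additional condition, $w(\ell)\le\delta(\ell\delta^2)^\alpha$ for $\ell\le\delta^{-2}$, and hence $\Lambda\le C$. The stated bounds therefore hold between the two sequences in (1).

*Discretization.* Let $\mathcal P_\lambda$ be the random design experiment with a Poisson$(\lambda n)$ sample size. Let $\psi_n=\theta_i$ on $((i-1)/n,i/n]$. By monotonicity,
$$n\int_0^1(\psi-\psi_n)^2\le(b-a)\,\omega(1/n)\le C\delta .$$
So replacing $\psi$ by $\psi_n$ in $\mathcal P_\lambda$ or $\mathcal W_{\lambda n}$ costs at most $C\delta$ in squared Hellinger distance. After this replacement, sufficiency reduces these experiments to the two sequences in (1). This proves the bounds for $\Delta(\mathcal F_n,\mathcal W_n)$ and $\Delta(\mathcal P_\lambda,\mathcal W_{\lambda n})$.

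*Fixed sample size.* We use bracketing, as in Golubev et al. (2010), and simulate extra data from a pilot estimate, as in Low and Zhou (2007). Put $\lambda_\pm=1\pm n^{-1/2}\delta^{-1/3}$. Discarding surplus observations and using Chebyshev's inequality gives
$$d(\mathcal P_{\lambda_+},\mathcal R_n)+d(\mathcal R_n,\mathcal P_{\lambda_-})\le C\delta^{2/3}. \tag{2}$$
We claim also that
$$d(\mathcal W_{\lambda_-n},\mathcal W_{\lambda_+n})\le C\delta^{2/3}. \tag{3}$$

By sufficiency, $\mathcal W_{\lambda_-n}$ is equivalent to two independent copies of $\mathcal W_{\lambda_-n/2}$. Put $u=g\circ\psi$. From the first copy, form a histogram estimator $\hat u$ with bin length between $1/(2n\delta^2)$ and $1/(n\delta^2)$. Its squared bias and variance are at most $C\delta^2$.

Let $k=(\lambda_+-\lambda_-)n$. Add $k\hat u\,dt+\sqrt k\,dW'$ to the second copy, where $W'$ is an independent Brownian motion. The resulting pair has Kullback–Leibler divergence at most
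$$C\frac{k^2}n\,E\|\hat u-u\|_2^2\le C\delta^{4/3}$$
from an independent pair with sample sizes $\lambda_-n/2$ and $\lambda_-n/2+k$. Adding its two components and using Pinsker's inequality proves (3).

By (3), all white noise experiments with sample size in $[\lambda_-n,\lambda_+n]$ are within $C\delta^{2/3}$ of each other. The triangle inequality along
$$\mathcal R_n\to\mathcal P_{\lambda_-}\to\mathcal W_{\lambda_-n}\to\mathcal W_n
\quad\text{and}\quad 
\mathcal W_n\to\mathcal W_{\lambda_+n}\to\mathcal P_{\lambda_+}\to\mathcal R_n$$
finishes the proof. □

**Proof of Corollary 2.** (a) Poissonize the sample and discretize $\psi=\log f$ as above. The cell counts are sufficient, and they are independent Poisson variables with natural parameters $\theta_i+\log\lambda$. Apply Proposition 2 to the Poisson family on $[a-\log2,b+\log2]$, with one response per site. The rest of the preceding proof is unchanged.

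(b) Put $\delta=\delta_n$ and $s=1/(n\delta^2)$. Let $t_l$ be the first point at which $\phi$ equals $a+l\delta$, for each integer $l$ for which there is one. There are at most $C/\delta$ such points. With probability at least $1-C\delta^{-1}e^{-c/\delta^2}$, every interval $[t_l,t_l+3s]$ contained in $[0,1]$ holds more than $\delta^{-2}+1$ of the uniform variables $F(Z_i)$.

If $\phi(t')-\phi(t)>4\delta$, then $[t,t']$ contains one of these intervals. On the event above, the ordered parameters therefore satisfy $w(\delta^{-2})\le4\delta$. Keep the covariates and apply Proposition 2 conditionally on them. □

**Remark 3.** Part (b) uses the quantile scale of Pal and Banerjee (2008). Under its assumptions, any Gaussian confidence procedure can be applied to the transformed responses and mapped back by $g^{-1}$. Its coverage and the law of its endpoints are preserved up to a uniform $o(1)$. No design density or derivative has to be estimated.

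## 4 Lower Bounds

### 4.1 The order of the distance

We now assume $B'''\not\equiv0$. This excludes only the normal family with fixed variance.

**Theorem 3.** *Let $B'''\not\equiv0$, let $\omega$ be any modulus, and let $\mathcal E_n$ be $\mathcal F_n$ or $\mathcal R_n$. Over $\mathcal M(\omega)$, for all large $n$,*
$$\min\{d(\mathcal E_n,\mathcal W_n),\,d(\mathcal W_n,\mathcal E_n)\}\ge c\sqrt{\delta_n}.$$
*For $\mathcal F_n$, the same holds with Gaussian regression at the points $i/n$ in place of $\mathcal W_n$.*

Theorems 2 and 3 give the following corollary.

**Corollary 3.** *Under the assumptions of Theorem 3, $\Delta(\mathcal E_n,\mathcal W_n)\to0$ if and only if $\omega(0)=0$. If $\omega(t)=Lt^\alpha$ with $L>0$ and $0<\alpha\le1$, both deficiencies have exact order $n^{-\alpha/(4\alpha+2)}$.*

The last sentence of Theorem 3 also shows that the exceptional set in Theorem 1 cannot be removed. Our proof counts errors in independent two-point problems with unequal prior weights, following Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018).

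**Proof of Theorem 3.** *The submodel.* Since $B$ is analytic, $B'''$ has no zero on some $[a',b']\subset\Theta_0$ with $a'<b'$. Let $\delta=\min(\delta_n,\delta_*)$, where $\delta_*$ is a small constant, and put $s=1/(n\delta^2)$. Then $\omega(s)\ge\delta$, and $s\le C\delta$ for large $n$.

Take $K=\lfloor c_0/\delta\rfloor$, with $c_0\le\min\{\omega(1),b'-a'\}$ small enough that $2s\le1/K$. With $\chi(x)=\min\{\max(x,0),1\}$, define
$$\psi_e(z)=a'+\frac\delta4\sum_{j=1}^K\chi\Big(\frac{z-(j-1)/K}s-1+e_j\Big),\qquad e\in\{0,1\}^K .$$
The increment of $\psi_e$ over an interval of length $t\le1$ is at most
$$(Kt+2)\frac\delta4\min(1,t/s)\le\frac{c_0t}4+\frac\delta2\min(1,t/s)\le\omega(t),$$
by concavity. Hence $\psi_e\in\mathcal M(\omega)$.

On the cell $((j-1)/K,j/K]$, the function depends only on $e_j$. Its two versions differ by a nonnegative tent $h$ of height $\delta/4$ and base $2s$. Let $\bar\psi$ be their average. Thus $\mathcal F_n$, $\mathcal P_\lambda$ and their Gaussian counterparts are products of $K$ two-point experiments.

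*One cell.* Give a two-point experiment $(p_0,p_1)$ prior weights $q_0,q_1$, with $q_1/q_0=e^y$. The Bayes risk for estimating the label under squared error is
$$r=\int\frac{q_0p_0\,q_1p_1}{q_0p_0+q_1p_1}
=\frac{\sqrt{q_0q_1}}2\int_{\mathbb R}\frac{e^{iyt}M(t)}{\cosh\pi t}\,dt,\qquad 
M(t)=\int p_0^{1/2-it}p_1^{1/2+it}. \tag{4}$$
The second equality uses $\int e^{itx}/\cosh(\pi t)\,dt=1/\cosh(x/2)$.

For one response with parameters $\bar\psi\pm h/2$, and for $|th|$ small,
$$\log M(t)=B(\bar\psi+ith)-(\tfrac12-it)B(\bar\psi-h/2)-(\tfrac12+it)B(\bar\psi+h/2).$$
In $\mathcal F_n$ these logarithms add over the design points. In $\mathcal P_\lambda$, the logarithm for the cell is $\lambda n$ times the integral of the single-response $M(t)-1$. In both cases, Taylor expansion gives, for $|t|\le\delta^{-1/4}$,
$$\log M(t)=-\frac v2(t^2+\tfrac14)-\frac{i\varrho}6\,t(t^2+\tfrac14)+O\big(\delta^2(1+t^4)\big),$$
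where
$$v=\lambda n\int B''(\bar\psi)h^2\le C,\qquad \varrho=\lambda n\int B'''(\bar\psi)h^3 .$$
For $\mathcal F_n$ we have $\lambda=1$, and replacing sums by these integrals costs at most the total variation of the integrands, which is $O(\delta^2)$. Moreover $c\delta\le|\varrho|\le C\delta$, and $\varrho$ has the same sign in every cell.

In the Gaussian experiments, $\log M(t)=-v'(t^2+\frac14)/2$. Expanding $g$ about $\bar\psi$ gives $v'=v+O(\delta^2)$.

Since $|M|\le1$, the range $|t|>\delta^{-1/4}$ contributes $O(\delta^2)$ to (4). If $r_j$ and $r_j'$ are the non-Gaussian and Gaussian Bayes risks in cell $j$, it follows that
$$r_j-r_j'=\frac{\sqrt{q_0q_1}\,\varrho}{12}\int_{\mathbb R}\frac{t\sin(yt)\,(t^2+\frac14)\,e^{-v(t^2+1/4)/2}}{\cosh\pi t}\,dt+O(\delta^2).$$
The integral is $y$ times a number bounded below by a positive constant, plus $O(|y|^3)$. Fix $|y|$ small, and then take $\delta_*$ small. We obtain $c\delta\le|r_j-r_j'|\le C\delta$ for all $j$. The differences have a common sign, which we can choose through the sign of $y$.

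*Combining the cells.* Put $\Psi(x)=\chi\big(\frac12+(x-\sum_jr_j')/(4\sqrt K)\big)$. For an action $x\in[0,1]^K$, define the loss as $E\Psi(\sum_j\zeta_j)$, where the $\zeta_j$ are independent Bernoulli variables with means $(x_j-e_j)^2$. Use the product prior.

The posterior is a product and $\Psi$ is nondecreasing. The Bayes rule therefore takes $x_j$ to be the posterior mean of $e_j$, which depends on cell $j$ alone. The two Bayes risks are $\Phi(r)$ and $\Phi(r')$, where $\Phi(p)$ is the expectation of $\Psi$ at a sum of independent Bernoulli$(p_j)$ variables.

On the segment from $r'$ to $r$, we have $\partial_j\Phi=E\{\Psi(\Sigma+1)-\Psi(\Sigma)\}$, where $\Sigma$ is the sum without its $j$th term. Its variance is at most $K/4$, and its mean is within $C$ of $\sum_jr_j'$. For $\delta_*$ small, Chebyshev's inequality gives $\partial_j\Phi\ge1/(8\sqrt K)$. Hence the Bayes risks differ by at least $c\sqrt K\,\delta\ge c\sqrt\delta$, in whichever direction we choose. This bounds both deficiencies from below for $\mathcal F_n$ and for $\mathcal P_\lambda$.

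Finally, (2) and (3) hold on this submodel with the present $\delta$, because $\psi_e$ increases by at most $\delta$ over length $s$. Therefore
$$d(\mathcal P_{\lambda_+},\mathcal W_{\lambda_+n})\le d(\mathcal R_n,\mathcal W_n)+C\delta^{2/3},$$
$$d(\mathcal W_{\lambda_-n},\mathcal P_{\lambda_-})\le d(\mathcal W_n,\mathcal R_n)+C\delta^{2/3}.$$
For small $\delta_*$, the lower bounds pass to $\mathcal R_n$. Since $\delta\ge c\delta_n$, the theorem follows. □

### 4.2 Unimodal dependence functions

Monotonicity cannot be weakened to bounded variation, or even to unimodality.

**Proposition 3.** *If $B'''\not\equiv0$, there is an equicontinuous class of unimodal functions $[0,1]\to\Theta_0$ over which $\Delta(\mathcal F_n,\mathcal W_n)\to1$.*

**Proof.** Choose $\vartheta\in(a,b)$ with $B'''(\vartheta)\ne0$. Put $m=2\lceil(\log n)^{3/2}\rceil$ and $N=\lfloor n/m\rfloor$. For $j\le N$, let $\psi_{n,j}$ be $\vartheta$ plus a symmetric tent of height $\eta_n$ on $[(j-1)m/n,jm/n]$. Let $h_i$ be the values of the tent at the design points.

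The Kullback–Leibler divergences of $\psi_{n,j}$ from the constant $\vartheta$ in the two experiments are
$$D_F=\sum_i\{\tfrac12B''(\vartheta)h_i^2+\tfrac13B'''(\vartheta)h_i^3\}+O(m\eta_n^4),$$
$$D_W=\sum_i\{\tfrac12B''(\vartheta)h_i^2+\tfrac14B'''(\vartheta)h_i^3\}+O(m\eta_n^4+\eta_n^2).$$
By continuity, for large $n$ we may choose $\eta_n\asymp(\log n)^{-1/4}$ so that $D_F+D_W=2\log N$. Then $|D_F-D_W|\asymp(\log n)^{3/4}$. Since $\eta_n\to0$, the collection of all these $\psi_{n,j}$ is equicontinuous.

Let $\ell_j$ be the log likelihood ratio of $\psi_{n,j}$ to the constant. Under $\psi_{n,j}$, it has mean $D_F$ or $D_W$ and variance $O(\log n)$. Put $t=(\log n)^{2/3}$.

In the experiment with the larger divergence, $\ell_j>\log N+t$ with probability tending to one. The other $\ell_{j'}$ have their null distributions, so by Markov's inequality the chance that any of them exceeds this level is at most $e^{-t}$. Thus $j$ can be identified with probability tending to one.

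In the other experiment, a change of measure shows that every rule $\hat\jmath$ satisfies
$$\frac1N\sum_jP_j(\hat\jmath=j)\le\max_jP_j(\ell_j>\log N-t)+e^{-t}\to0 .$$
The Bayes risks under zero–one loss therefore differ by $1-o(1)$. □

## Conclusion

A monotone response model with parameter range $\Theta_0$ agrees with Gaussian monotone regression, to any fixed accuracy, apart from boundedly many observations. Under equicontinuity, and for the designs of Section 3.1, no exceptions are needed.

Several questions remain. For moduli that fail the power condition in Theorem 2, our bounds differ by a factor $\sqrt{\log(1/\delta_n)}$. We have not optimized the exponent 19 in Theorem 1, and for densities we have proved only the upper bound. Success probabilities or intensities that approach zero are excluded; Ray and Schmidt-Hieber (2019) show that small densities can destroy equivalence even under smoothness. Finally, the kernels are randomized, and we make no claim about their computational cost.

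## A Appendix

### A.1 Preliminaries

Write $W_p$ for the $p$-Wasserstein distance on the line. The quantile coupling attains it for every $p\ge1$, and $W_p^p$ is convex in each argument. We use two known results.

**Result 1** (Bobkov, 2018, Theorem 1.1, rescaled). *If $\zeta_i$ are independent and centred, with total variance $v>0$, then for every $p\ge1$,*
$$W_p^p\Big(\mathcal L\big(\textstyle\sum_i\zeta_i\big),N(0,v)\Big)\le\frac{C_p}v\sum_iE|\zeta_i|^{p+2}.$$

**Result 2** (the inequalities of Burkholder and Minkowski). *Martingale differences $\zeta_i$ satisfy $\|\sum_i\zeta_i\|_p^2\le C_p\sum_i\|\zeta_i\|_p^2$ for $p\ge2$.*

The next lemma follows the dyadic quantile scheme of Komlós et al. (1975). We condition on the unordered values in each block, so no smoothness or lattice condition is needed.

**Lemma 1.** *Let $U_1,\dots,U_k$ be i.i.d. with mean zero, variance $\sigma^2>0$ and all moments finite. They can be coupled with i.i.d. $N(0,\sigma^2)$ variables $\xi_i$ so that, for all $p\ge2$ and $h\in\mathbb R^k$,*
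$$\Big\|\sum_ih_i(U_i-\xi_i)\Big\|_p^2\le C_p\Big(\max_ih_i^2+\sum_J(\operatorname{osc}_Jh)^2\Big).$$
*The sum is over the halving tree of $\{1,\dots,k\}$. The constant depends only on $p$, a lower bound for $\sigma$ and an upper bound for $E|U_1|^{2p}$.*

**Proof.** *Construction.* Let $D_0=\sum_iU_i$. For a node $J$ with children $J_1,J_2$, put
$$D_J=\sum_{J_1}U_i-\frac{|J_1|}{|J|}\sum_JU_i,\qquad v_J=\sigma^2\frac{|J_1||J_2|}{|J|}.$$
These $k$ linear forms are orthogonal, with variances $k\sigma^2$ and $v_J$. Moreover,
$$\sum_ih_iU_i=\bar hD_0+\sum_J(\bar h_{J_1}-\bar h_{J_2})D_J. \tag{5}$$

Let $\mathcal U_J$ be the multiset $\{U_i:i\in J\}$. Let $G_0$ be the randomized quantile transform of $D_0$ to $N(0,k\sigma^2)$. Let $G_J$ be the randomized quantile transform of $D_J$ to $N(0,v_J)$, taken conditionally on $\mathcal U_J$. All auxiliary uniform variables are independent.

Condition on the multisets of all nodes of depth at most $r$, and on the auxiliary variables used for $G_0$ and at depths less than $r$. This determines $G_0$, and also $D_J$ and $G_J$ at depths less than $r$. The arrangements within the nodes of depth $r$ are then independent and uniform. So the pairs $(D_J,G_J)$ at depth $r$ are conditionally independent, $D_J$ has conditional mean zero, and $G_J$ has conditional law $N(0,v_J)$.

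It follows that $G_0$ and the $G_J$ are independent. The vector $\xi$ at which the $k$ linear forms take these values is therefore i.i.d. $N(0,\sigma^2)$. It follows also that the errors $D_J-G_J$, listed by increasing depth, are martingale differences.

*The error at one node.* Result 1 gives $\|D_0-G_0\|_p\le C_p$. For a node $J$,
$$E|D_J-G_J|^p=E\,W_p^p\big(\mathcal L(D_J\mid\mathcal U_J),N(0,v_J)\big).$$
Pair $q=\lfloor|J|/2\rfloor$ indices $i\in J_1$ with distinct indices $i'\in J_2$. Put $x_i=(U_i-U_{i'})/2$ and $D'=\sum x_i$. If $|J|$ is even, then $D_J=D'$. Otherwise $D_J-D'=\pm(U_*-\bar U_J)/2$, where $U_*$ is the unpaired variable. In both cases $\|D_J-D'\|_p\le C_p$, and $\bar v=q\sigma^2/2$ satisfies $|v_J-\bar v|\le\sigma^2$. It is thus enough to bound the last display with $D'$ and $\bar v$ in place of $D_J$ and $v_J$.

By convexity, we may condition further on the unordered pairs and on $U_*$. Then $D'$ is a Rademacher sum with variance $v=\sum x_i^2$, and $Ev=\bar v$. We claim that its conditional law $\mathcal L'$ satisfies
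$$W_p^p\big(\mathcal L',N(0,\bar v)\big)\le C_p\Big(\frac{\sum|x_i|^{p+2}}{\bar v}+\frac{|v-\bar v|^p}{\bar v^{p/2}}\Big).$$
If $v\ge\bar v/2$, use Result 1 and then compare $N(0,v)$ with $N(0,\bar v)$. If $v<\bar v/2$, both laws have $p$th absolute moment at most $C_p\bar v^{p/2}$, so the second term suffices. By Result 2, $\|v-\bar v\|_p\le C_p\sqrt q$, and the right side has bounded expectation. Hence $\|D_J-G_J\|_p\le C_p$.

Subtract (5) for $\xi$ from (5) for $U$, and apply Result 2. The lemma follows. □

### A.2 Proof of Proposition 1

Under the constant parameter $\vartheta$, the variables $U_i=S_i-N_iB'(\vartheta)$, $i\in I$, are i.i.d. and centred, with variance $\sigma^2=\lambda B''(\vartheta)$. Each of their moments is bounded uniformly in $\vartheta$ and $\lambda$. Couple them with $\xi$ by Lemma 1, and put $Y_i=\sqrt\lambda\,g(\vartheta)+\xi_i/\sigma$. Let $\Pi$ be the resulting joint law of $(X_I,Y_I)$. The two kernels are its two conditional distributions.

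Define
$$h_i=\theta_i-\vartheta,\qquad r_i=B(\theta_i)-B(\vartheta)-h_iB'(\vartheta),\qquad u_i=\sqrt\lambda\,\{g(\theta_i)-g(\vartheta)\}.$$
The likelihood ratios of $\theta$ to $\vartheta$ in the two experiments are
$$L_1=\exp\sum_i(h_iU_i-r_iN_i),\qquad L_2=\exp\sum_i(u_i\xi_i/\sigma-u_i^2/2).$$
The $Y$-marginal of $L_1\Pi$ is the output law of the forward kernel. The $Y$-marginal of $L_2\Pi$ is its target. The $X$-marginals play the opposite roles for the reverse kernel. With $R=\log(L_1/L_2)$, both squared Hellinger errors are therefore at most
$$E_\Pi(\sqrt{L_1}-\sqrt{L_2})^2\le\tfrac14E_\Pi(L_1+L_2)R^2. \tag{6}$$

Write
$$R=\sum h_i(U_i-\xi_i)+\sum(h_i-u_i/\sigma)\xi_i-\sum r_i(N_i-\lambda)+\sum(u_i^2/2-\lambda r_i).$$
Taylor's formula gives $|h_i-u_i/\sigma|+|r_i|\le C\eta^2$ and $|u_i^2/2-\lambda r_i|\le C\eta^3$. By Lemma 1 and Result 2,
$$\|R\|_p^2\le C_p\Big(\eta^2+\sum_J(\operatorname{osc}_Jh)^2+m\eta^4+m^2\eta^6\Big).$$

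Consider a depth of the halving tree of $I$ with nominal size in $[\ell,2\ell)$, where $\ell$ is a power of two. Each node there spans at most $4\ell$ original indices, so its oscillation is at most $\min\{2\eta,4w(\ell)\}$. By monotonicity, the oscillations at that depth sum to at most $2\eta$. Their squares thus sum to at most $C\eta\min\{\eta,w(\ell)\}$. Consequently,
$$\|R\|_p^2\le C_p(1+m\eta^2)^3\gamma_m. \tag{7}$$

For small $t>0$, the points $\vartheta+(1+t)h_i$ stay in a fixed compact subset of $\Theta$, and
$$0\le B(\vartheta+(1+t)h_i)-(1+t)B(\theta_i)+tB(\vartheta)\le Cth_i^2 .$$
Conditioning on the $N_i$ gives $E_\Pi L_1^{1+t}\le e^{Ctm\eta^2}$. The same bound holds for $L_2$ by direct calculation. Apply Hölder's inequality to (6) and use (7) with $p=2(1+t)/t$. The result is at most
$$C_t\,e^{Ctm\eta^2}(1+m\eta^2)^3\gamma_m .$$
Choosing $t$ small in terms of $s$ proves the proposition. □

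### A.3 Proof of Proposition 2

Consider one pass, in either direction, applied to data with the exact law intended as its input. The pilot is independent of the half being converted and is left unchanged. For a leaf $I$, put $\eta_I=\max_{i\in I}|\theta_i-\vartheta_I|$. Conditioning on the pilot and using Proposition 1, the squared Hellinger error of the pass is at most
$$C_s\sum_m\gamma_m\sum_{I\text{ of nominal size }m}E\big[1\{I\text{ is a leaf}\}\,e^{sm\eta_I^2}\big]. \tag{8}$$

For either pilot, the $T_i$ are independent with means $\mu(\theta_i)$, we have $c\le\mu'\le C$ on $\Theta_0$, and
$$Ee^{t(T_i-ET_i)}\le e^{Ct^2},\qquad |t|\le c. \tag{9}$$
Put $\zeta_I=\sqrt m\,(\bar T_I-E\bar T_I)$.

*The number of visited nodes.* Call a node *flat* if it is not an end node and $\sqrt m\,E(\bar T_{I^+}-\bar T_{I^-})\le1$. These expected differences are nonnegative and telescope. So at most $2+CV\sqrt m$ nodes of nominal size $m$ are not flat.

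Suppose $I$ has nominal size $m$ and its $r\ge1$ nearest ancestors $I_1,\dots,I_r$ are flat. If $I$ is visited, all of them were split, and therefore
$$\sum_{j=1}^r\big(\zeta_{I_j^+}-\zeta_{I_j^-}\big)>(\beta-1)r .$$
Write the left side as $\sum_ic_i(T_i-ET_i)$. If $j$ is the least index with $i\in I_j^-\cup I_j^+$, summing a geometric series gives $|c_i|\le C(2^jm)^{-1/2}$. At most $C2^jm$ indices have this value of $j$. Hence $\max|c_i|\le C$ and $\sum c_i^2\le Cr$.

By (9) and Chernoff's bound, we can fix $\beta$, depending only on the family and $\Theta_0$, so that $P(I\text{ is visited})\le16^{-r}$.

The root is not flat. Group the other nodes of nominal size $m$ by their nearest ancestor that is not flat. This gives
$$\sum_IP(I\text{ is visited})^{1/2}
\le\sum_{r\ge0}4^{-r}\,2^{r+1}\big(2+CV\sqrt{2^{r+1}m}\big)\le C(V+\delta)\sqrt m, \tag{10}$$
where we used $\delta\sqrt m\ge1$. The final bound also holds at the root.

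*The accuracy on a leaf.* If $I$ is a leaf above the terminal depth, monotonicity and the splitting rule give
$$c\operatorname{osc}_I\theta\le E(\bar T_{I^+}-\bar T_{I^-})\le(\beta+|\zeta_{I^+}|+|\zeta_{I^-}|)/\sqrt m .$$
At the terminal depth, $\operatorname{osc}_I\theta\le3\kappa\delta\le C\kappa/\sqrt m$. In both cases, the choice of $\vartheta_I$ gives
$$\eta_I\le C\big(\operatorname{osc}_I\theta+|\zeta_I|/\sqrt m+1/n\big).$$

By (9), every node satisfies $P(|\zeta_I|>x)\le2\exp\{-c\min(x^2,x\sqrt m)\}$. Since $\eta_I\le b-a$ always, we conclude that for all $x>0$,
$$P(I\text{ is a leaf},\ \sqrt m\,\eta_I>x)\le C_\kappa e^{-c_\kappa x^2}.$$
Take $s=c_\kappa/4$. By the Cauchy–Schwarz inequality, each expectation in (8) is at most $C_\kappa P(I\text{ is visited})^{1/2}$.

*Summation.* By (10), the quantity (8) is at most $C_\kappa(V+\delta)\sum_m\sqrt m\,\gamma_m$. In the definition of $\gamma_m$, bound the minimum by $m^{-1/2}$ when $\ell>\delta^{-2}$, and by $m^{-1/4}\sqrt{w(\ell)}$ otherwise. This yields
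$$\sqrt m\,\gamma_m\le m^{-1/2}\{2+\log_2(m\delta^2)\}+m^{-1/4}\sqrt\delta\,\Lambda .$$
The nominal sizes form a geometric sequence with ratio 2, and all are at least $\delta^{-2}$. Hence $\sum_m\sqrt m\,\gamma_m\le C\delta\Lambda$.

Each pass thus has squared Hellinger error at most $C_\kappa(V+\delta)\delta\Lambda$. The triangle inequality and contraction under kernels give the same bound, up to a constant, for the two passes together. □

## References

Banerjee, M., 2007. Likelihood based inference for monotone response models. Ann. Statist. **35**, 931–956.

Bobkov, S. G., 2018. Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. Probab. Theory Related Fields **170**, 229–262.

Brown, L. D., Carter, A. V., Low, M. G., Zhang, C.-H., 2004. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. Ann. Statist. **32**, 2074–2097.

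Brown, L. D., Low, M. G., 1996. Asymptotic equivalence of nonparametric regression and white noise. Ann. Statist. **24**, 2384–2398.

Brown, L. D., Zhang, C.-H., 1998. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. Ann. Statist. **26**, 279–287.

Brunk, H. D., 1970. Estimation of isotonic regression. In: Puri, M. L. (Ed.), Nonparametric Techniques in Statistical Inference. Cambridge University Press.

Dümbgen, L., 2003. Optimal confidence bands for shape-restricted curves. Bernoulli **9**, 423–449.

Durot, C., 2007. On the $L_p$-error of monotonicity constrained estimators. Ann. Statist. **35**, 1080–1104.

Golubev, G. K., Nussbaum, M., Zhou, H. H., 2010. Asymptotic equivalence of spectral density estimation and Gaussian white noise. Ann. Statist. **38**, 181–214.

Grama, I., Nussbaum, M., 1998. Asymptotic equivalence for nonparametric generalized linear models. Probab. Theory Related Fields **111**, 167–214.

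Groeneboom, P., 1989. Brownian motion with a parabolic drift and Airy functions. Probab. Theory Related Fields **81**, 79–109.

Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J., 2022. Reproducibility in learning. In: Proc. 54th ACM Symposium on Theory of Computing.

Komlós, J., Major, P., Tusnády, G., 1975. An approximation of partial sums of independent RV's and the sample DF. I. Z. Wahrsch. verw. Gebiete **32**, 111–131.

Low, M. G., Zhou, H. H., 2007. A complement to Le Cam's theorem. Ann. Statist. **35**, 1146–1165.

Nussbaum, M., 1996. Asymptotic equivalence of density estimation and Gaussian white noise. Ann. Statist. **24**, 2399–2430.

Pal, J. K., Banerjee, M., 2008. Estimation of smooth regression functions in monotone response models. J. Statist. Plann. Inference **138**, 3125–3143.

Prakasa Rao, B. L. S., 1969. Estimation of a unimodal density. Sankhyā A **31**, 23–36.

Ray, K., Schmidt-Hieber, J., 2018. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. Math. Stat. Learn. **1**, 101–170.

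Ray, K., Schmidt-Hieber, J., 2019. Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. Ann. Inst. H. Poincaré Probab. Statist. **55**, 2195–2208.

Wellner, J. A., 2003. Gaussian white noise models: some results for monotone functions. In: Crossing Boundaries: Statistical Essays in Honor of Jack Hall. IMS Lecture Notes Monogr. Ser. **43**, 87–104.
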